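\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\theta^{\mathrm{PC}}}

\title{Repairing the Occam Bound for Predictive Coding:\\
A Counterexample and Sharp Two-Part Code Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Prada, Matsumoto, Zekri and Mali (2025) asserts that, with
probability $1-\delta$, every model with loss in $[0,1]$ satisfies
$R(\theta)\le\hat R(\theta)+(L(\theta)+\ln(2/\delta))/N$. We set out to simplify
its proof. This cannot be done at full strength, because \emph{the theorem is
false}: for two models of a coin flip, the probability that the inequality holds
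tends to zero. We prove instead that it becomes true when its right side is
multiplied by $e/(e-1)$, and that no smaller factor works. The corrected bound is
a case of an inequality of Catoni, and its proof needs only convexity and Markov's
inequality. We also determine exactly the priors for which their risk bound for
predictive coding holds as printed. Finally, within their factorized model, we
give a three-sentence proof that one exact sweep reaches a global optimum, where
they claim a blockwise optimum in the limit.
\end{abstract}

\section{Introduction}

A model that describes its training data briefly ought to predict new data well.
The \textit{Minimum Description Length} (MDL) principle \cite{rissanen} turns this
expectation into a learning rule, and Occam bounds \cite{blumer,langford} turn it
into theorems. \textit{Predictive coding} (PC) \cite{rao} trains a network by
reducing prediction errors one layer at a time. Prada et al.\ \cite{prada} link the
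two. They idealize PC as exact layerwise minimization of a two-part codelength, and
argue that this codelength bounds the true risk up to a term of order $1/N$.

\textbf{From Compression to Risk: A Missing Term.}
The established bounds all charge more than that. Blumer et al.\ \cite{blumer}
obtain the rate $1/N$ for models with no training error. Langford \cite{langford}
treats nonzero error through binomial tails, which give deviations of order
$N^{-1/2}$. Catoni \cite{catoni} keeps the rate $1/N$ at the price of a factor
larger than one on the empirical risk, and Foong et al.\ \cite{foong} study the
optimality of his bounds within the PAC-Bayes method. Rodr\'iguez-G\'alvez et al.\
\cite{rgts} keep the factor one and add a square-root term. For a related two-part
code in classification, Gr\"unwald and Langford \cite{gl} show that MDL can be
inconsistent, and Zhu and Srebro \cite{zhu} find its exact worst-case limiting
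error.

\textbf{We show that the extra charge cannot be avoided, so the Occam MDL Bound of
\cite[Theorem~1]{prada} has no proof.} We then give short, self-contained proofs of
what can be kept.

\noindent\textbf{Summary of Contributions.}
\begin{tcolorbox}[colback=blue!4!white,colframe=blue!60!black,
                  title=\textbf{What Fails and What Survives}]
\begin{itemize}[leftmargin=*,label=$\star$]
\item \textbf{Counterexample.} The claimed bound fails for every
$\delta\in(0,1)$ once $N$ is large (Theorem~\ref{thm:false}).
\item \textbf{Sharp Replacement.} With probability at least $1-\delta$, for all
$\theta$,
\[
\boxed{R(\theta)\le\frac{e}{e-1}
\left(\hat R(\theta)+\frac{L(\theta)+\ln(1/\delta)}{N}\right)}
\]
and the constant is optimal (Theorems~\ref{thm:occam} and~\ref{thm:sharp}).
\item \textbf{One Sweep.} The PC risk bound of \cite[Theorem~2]{prada}, with the
normalization printed there, is valid exactly for the priors whose largest mass is
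at most $e^{-\gamma}\approx0.884$ (Theorems~\ref{thm:pc} and~\ref{thm:sharp}).
\item \textbf{Repeated Sweeps.} In the factorized model, the first sweep already
finds a global minimizer (Theorem~\ref{thm:conv}).
\end{itemize}
\end{tcolorbox}

\section{Background and Motivation}

\noindent\textbf{Two-Part Codes.}
Logarithms are natural. Let $\Theta$ be countable, let $p(\theta)>0$ satisfy
$\sum_\theta p(\theta)\le1$, and put $L(\theta)=-\ln p(\theta)$. The sample
$x^{(1)},\dots,x^{(N)}$ is i.i.d.\ from $\mathcal D$, and the loss satisfies
$0\le\ell(\theta;x)\le1$.

\begin{definition}[Risks and Codelengths]
\begin{align*}
R(\theta)&=\E_{x\sim\mathcal D}\,\ell(\theta;x), &
\hat R(\theta)&=\frac1N\sum_{i=1}^N\ell(\theta;x^{(i)}),\\
\hat C(\theta)&=\hat R(\theta)+L(\theta)/N, &
\tilde C(\theta)&=\hat R(\theta)+L(\theta).
\end{align*}
\end{definition}

Prada et al.\ use one symbol for both codelengths. Their discussion concerns
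$\hat C$, whereas the definition inside their Theorem~2 gives $\tilde C$. We treat
both.

\medskip\noindent\textbf{Layerwise PC.}
Let $\Theta=\Theta_1\times\dots\times\Theta_K$, with one factor per layer. A
\emph{sweep} on an objective $F$ visits $l=1,\dots,K$ and replaces $\theta_l$ by a
minimizer of $F$ with the other layers frozen. As in \cite{prada}, these minimizers
are assumed to exist. A sweep takes $\theta^{(0)}$, which may depend on the sample,
to $\PC$. The \emph{factorized model} of \cite[Section~3]{prada} is
\begin{equation}\label{eq:factor}
p(\theta)=\prod_{l}p_l(\theta_l),\qquad
\ell(\theta;x)=-\sum_{l}\ln P_{\theta_l}(x_l\mid x_{<l}).
\end{equation}

\noindent\textbf{Motivation.}
Theorems~1 and~2 of \cite{prada} make the following claims, each understood to hold
with probability at least $1-\delta$:
\begin{align}
R(\theta)&\le\hat C(\theta)+\frac{\ln(2/\delta)}{N}
   \quad\text{for all }\theta\in\Theta, \tag{S1}\label{S1}\\
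R(\PC)&\le F(\theta^{(0)})+\frac{\ln(1/\delta)}{N}. \tag{S2}\label{S2}
\end{align}
Here $F$ is $\hat C$ or $\tilde C$, according to the reading. We regard \eqref{S1}
as the main theorem: it is the bound announced in their abstract, and \eqref{S2} is
deduced from it.

\section{Theoretical Analysis: Which Codelength Bounds Hold}

We first test the two claims on a one-layer instance of \eqref{eq:factor}.

\begin{theorem}[Failure of the Occam MDL Bound]\label{thm:false}
Let $\Theta=\mathcal X=\{-1,1\}$, with $p$ and $\mathcal D$ uniform. Let
$P_\theta(x)$ be $3/5$ if $x=\theta$ and $2/5$ otherwise, and put
$\ell(\theta;x)=-\ln P_\theta(x)$. Then $0\le\ell\le1$, and for all $N\ge1$ and
$\delta\in(0,1)$,
\[
\Pr\bigl(\text{\eqref{S1} holds}\bigr)\le\frac{1+5\ln(4/\delta)}{\sqrt N}.
\]
The same estimate applies to \eqref{S2} with $F=\hat C$ when $\theta^{(0)}$
minimizes $\hat R$.
\end{theorem}

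\begin{proof}\;
\begin{enumerate}[label=(\roman*)]
\item \textbf{The gap is a random walk.}
The loss takes the values $\ln(5/3)$ and $\ln(5/2)$, both in $[0,1]$. Thus
$\ell(\theta;x)=m-b\theta x$, where $m$ is their average and
$b=\frac12\ln\frac32>\frac15$. With $S=\sum_i x^{(i)}$,
\[
R(\theta)=m,\qquad R(\theta)-\hat R(\theta)=b\theta S/N,\qquad L(\theta)=\ln2.
\]
A minimizer of $\hat R$ has $\theta S=|S|$. Either claim therefore forces
$b|S|\le\ln(4/\delta)$, and hence $|S|\le s:=5\ln(4/\delta)$.

\item \textbf{The walk is rarely that small.}
At most $s+1$ possible values of $S$ lie in $[-s,s]$. With $k=\lceil N/2\rceil$,
each has probability at most
\[
2^{-N}\binom{N}{\lfloor N/2\rfloor}=\prod_{j=1}^k\frac{2j-1}{2j}
\le\prod_{j=1}^k\sqrt{\frac{2j-1}{2j+1}}=\frac1{\sqrt{2k+1}}\le\frac1{\sqrt N}.
\qedhere
\]
\end{enumerate}
\end{proof}

The failure is typical. In any problem, fix a model whose loss has positive
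variance, and fix any constant $A$. By the central limit theorem,
$\Pr(R\le\hat R+A/N)\to1/2$. So enlarging the constants in the $1/N$ term, changing
the base of the logarithm, or fixing $\theta^{(0)}$ in advance does not help. The
error lies in the proof of \cite[Lemma~2]{prada}. Dropping the variance from
Bernstein's inequality gives a \emph{lower} bound on the required deviation
threshold, and that lower bound is then used as the threshold.

All our valid risk bounds come from the following classical estimate
\cite{hoeffding}.

\begin{lemma}[Chord Bound]\label{lem:chord}
For fixed $\theta$, $\lambda\ge0$ and $r\in\mathbb R$,
\[
\Pr\bigl(\hat R(\theta)<r\bigr)\le
\Bigl[e^{\lambda r}\bigl(1-(1-e^{-\lambda})R(\theta)\bigr)\Bigr]^N.
\]
\end{lemma}

\begin{proof}
Convexity gives $e^{-\lambda\ell}\le1-(1-e^{-\lambda})\ell$ for $\ell\in[0,1]$. By
independence, $\E e^{-\lambda N\hat R}\le(1-(1-e^{-\lambda})R)^N$. Apply Markov's
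inequality at the level $e^{-\lambda Nr}$.
\end{proof}

\subsection{From Convexity to Generalization: The Corrected Occam Bound}

Put
\[
a=1-e^{-1},\qquad \Phi(c)=\frac{1-e^{-c}}{a},\qquad
\epsilon_\theta=\frac{L(\theta)+\ln(1/\delta)}{N}.
\]
The function $\Phi$ is increasing and concave on $\mathbb R$, with $\Phi(0)=0$,
$\Phi(1)=1$ and $\Phi(c)\le c/a$.

\begin{theorem}[Corrected Occam MDL Bound]\label{thm:occam}
Let $\delta\in(0,1)$. Each of the following holds with probability at least
$1-\delta$, simultaneously for all $\theta\in\Theta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $R(\theta)\le\Phi\bigl(\hat R(\theta)+\epsilon_\theta\bigr)
\le\frac{e}{e-1}\bigl(\hat R(\theta)+\epsilon_\theta\bigr)$;
\item $R(\theta)\le\hat R(\theta)+\epsilon_\theta
+\sqrt{2\hat R(\theta)\,\epsilon_\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_\theta e^{-N\epsilon_\theta}=\delta\sum_\theta p(\theta)\le\delta$, it
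suffices to show that a fixed $\theta$ violates each bound with probability at most
$e^{-N\epsilon_\theta}$. We omit $\theta$ from the notation.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Multiplicative form.}
Let $c=-\ln(1-aR)$, so that $\Phi(c)=R$. For every real $t$,
Lemma~\ref{lem:chord} with $\lambda=1$ gives
\begin{equation}\label{eq:tail}
\Pr\bigl(R>\Phi(\hat R+t)\bigr)=\Pr(\hat R<c-t)\le(e^{c-t}e^{-c})^N=e^{-Nt}.
\end{equation}
Take $t=\epsilon$.

\item \textbf{Additive form.}
If $R\le\epsilon$, no violation is possible. Otherwise define $r>0$ by
$R=r+\sqrt{2r\epsilon}+\epsilon$, so that a violation means $\hat R<r$. Put
$z=\sqrt{2\epsilon/r}$ and $\lambda=\ln(R/r)=\ln(1+z+z^2/2)\le z$. Then
$(1-e^{-\lambda})R=R-r=zr+\epsilon$. Lemma~\ref{lem:chord} and $1-y\le e^{-y}$ give
\[
\Pr(\hat R<r)\le e^{N(\lambda r-zr-\epsilon)}\le e^{-N\epsilon}.\qedhere
\]
\end{enumerate}
\end{proof}

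\paragraph{Interpretation.}
As $\hat R+\epsilon_\theta=\hat C+\ln(1/\delta)/N$, part (a) bounds the risk by an
increasing function of the two-part codelength. Appendix~\ref{app:sharp} shows that
$\Phi$ is the best such function wherever the bound is below $1$. Part (b) exhibits
the term missing from \eqref{S1}, and recovers \eqref{S1} for models with
$\hat R(\theta)=0$.

Neither inequality is new. Part (a) is the bound of \cite[Theorem~1.2.6]{catoni}
for point-mass posteriors at inverse temperature $N$, and our proof is the standard
one with the change of measure omitted. Part (b) is a relaxation of the Chernoff
form of the Occam bound \cite{langford}, written in the mixed-rate form of
\cite{rgts}.

\subsection{Valid Risk Bounds via Layerwise Predictive Coding}

The two normalizations now behave differently. For $\hat C$, claim \eqref{S2} needs
the function $\Phi$. For $\tilde C$, the larger penalty can absorb the difference
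$\Phi(c)-c$. This difference is concave and is largest at
$c_*=-\ln a\approx0.4587$, so
\begin{equation}\label{eq:gamma}
\Phi(c)\le c+\gamma\quad(c\in\mathbb R),\qquad
\gamma:=\Phi(c_*)-c_*=\frac1{e-1}+\ln(e-1)-1\approx0.1233.
\end{equation}

\begin{theorem}[Risk after One Sweep]\label{thm:pc}
A sweep on $F$ satisfies $F(\PC)\le F(\theta^{(0)})$. Moreover, for
$\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $F=\hat C$, then
$R(\PC)\le\Phi\bigl(\hat C(\theta^{(0)})+\ln(1/\delta)/N\bigr)$;
\item if $F=\tilde C$ and $L(\theta)\ge\gamma$ for all $\theta$, then
$R(\PC)\le\tilde C(\theta^{(0)})+\ln(1/\delta)/N$.
\end{enumerate}
\end{theorem}

\begin{proof}\;
\begin{enumerate}[label=(\roman*)]
\item \textbf{Descent.}
Keeping the current layer is a candidate in each minimization, so $F$ never
increases. Together with Theorem~\ref{thm:occam}(a), this proves (a).

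\item \textbf{At most two models matter.}
For (b), let $u=\ln(1/\delta)$ and
$B_\theta=\{R(\theta)>\hat R(\theta)+L(\theta)+u/N\}$. By (i), it suffices to show
$\sum_\theta\Pr(B_\theta)\le\delta$. Since $R-\hat R\le1$, the event $B_\theta$ is
empty unless $p(\theta)>1/e$. Call such a model \emph{heavy}. There are at most
two.

\item \textbf{The case $N\ge2$.}
By \eqref{eq:gamma}, and by \eqref{eq:tail} with $t=L(\theta)-\gamma+u/N$,
\[
\Pr(B_\theta)\le\delta\bigl(e^\gamma p(\theta)\bigr)^N,
\qquad\text{where } e^\gamma p(\theta)\le1 \text{ by hypothesis}.
\]
This suffices if at most one model is heavy. If two are heavy, each has
$p(\theta)<a=e^{-c_*}<e^{-2\gamma}$. Then
$\Pr(B_\theta)\le\delta e^{2\gamma}p(\theta)^2\le\delta p(\theta)$, and we sum.

\item \textbf{The case $N=1$.}
Put $t=L(\theta)+u>0$. The event $B_\theta$ is empty unless $t<R=R(\theta)$. In
that case Markov's inequality for $1-\ell$ gives
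\[
\Pr(B_\theta)\le\frac{1-R}{1-R+t}=1-\frac{t}{1-R+t}\le1-t\le e^{-t}
=\delta p(\theta),
\]
and we sum again.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Implication.}
Part (b) is the conclusion of \cite[Theorem~2]{prada} as printed. Its hypothesis
holds for the lengths of every binary prefix code with at least two codewords, since
then $L\ge\ln2$. For every prior that violates the hypothesis, the conclusion can
fail (Appendix~\ref{app:sharp}). However, (b) is vacuous once
$L(\theta^{(0)})\ge1$, so (a) is the statement relevant to large networks.

\subsection{Convergence to Global MDL Optima in One Sweep}

Theorem~3 of \cite{prada} concerns repeated sweeps. It claims that the codelengths
converge to the value at a blockwise minimizer. In the factorized model, a stronger
conclusion follows without a limiting argument. In this subsection the sets
$\Theta_l$ may be uncountable and the $p_l$ may be densities.

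\begin{theorem}[One-Sweep Optimality]\label{thm:conv}
Assume \eqref{eq:factor}, and let $\theta^{(t)}$ result from $t$ sweeps on
$F\in\{\hat C,\tilde C\}$. Then $\theta^{(t)}$ is a global minimizer of $F$ for
every $t\ge1$. If $F$ is continuous, so is every accumulation point of the
sequence.
\end{theorem}

\begin{proof}
By \eqref{eq:factor}, $F(\theta)=\sum_lF_l(\theta_l)$, where $F_l$ involves no other
layer's parameters. The update of layer $l$ therefore minimizes $F_l$, and after a
full sweep every summand is minimal. The set of minimizers of a continuous function
is closed.
\end{proof}

If an already optimal layer is left unchanged, the iterates are constant from $t=1$
onward.

The factorization cannot simply be dropped. The hypotheses listed in
\cite[Theorem~3]{prada} are nonnegativity, continuity and exact layer minimization,
and all three hold for
\[
F(v,w)=(v-w)^2+e^{-v}\qquad\text{on }\mathbb R^2,
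\]
which is strictly convex and coercive in each variable separately. A blockwise
minimizer would need both $w=v$ and $2(v-w)=e^{-v}$, so none exists. For coupled
objectives, Powell \cite{powell} shows that even bounded iterates can cycle, and
Tseng \cite{tseng} gives sufficient conditions for convergence.

\section{Numerical Illustration: The Size of the Failure}

Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:false} at $\delta=0.05$;
no simulation is involved. Claim \eqref{S1} allows a gap of $\ln(80)/N$ and promises
probability at least $0.95$. The root-mean-square gap is exactly $b/\sqrt N$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$N$ & \textbf{Allowed gap} & \textbf{Root-mean-square gap} &
\textbf{Probability of (S1)}\\
\midrule
$10^3$ & $4.4\times10^{-3}$ & $6.4\times10^{-3}$ & $\le0.73$\\
$10^4$ & $4.4\times10^{-4}$ & $2.0\times10^{-3}$ & $\le0.23$\\
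$10^6$ & $4.4\times10^{-6}$ & $2.0\times10^{-4}$ & $\le0.023$\\
\bottomrule
\end{tabular}
\caption{The two-model example at nominal confidence $0.95$.}\label{tab}
\end{table}

\section{Discussion and Conclusion}

The qualitative message of \cite{prada} survives: an exact sweep does not increase
the two-part codelength, and a shorter codelength gives a smaller valid bound on the
risk. That bound is $\Phi(\hat C+\ln(1/\delta)/N)$. In the worst case, the risk can
exceed $\hat C$ by an amount approaching $\gamma$ even as $N\to\infty$.

\paragraph{Limitations and Future Work.}
We have refuted the main theorem rather than simplified its proof, and we do not
claim that our proof of Theorem~\ref{thm:occam} improves on the classical
exponential-moment argument. What we add is the counterexample, the exact threshold
for the printed PC bound, and the observations on optimality and separability. Our
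risk bounds require a countable class, so they do not cover Gaussian priors without
discretization. Theorem~\ref{thm:conv} treats the activities $x_l$ as fixed data, as
\eqref{eq:factor} does, and does not apply when they are inferred again after the
weights change. The comparison with backpropagation in \cite[Appendix~A]{prada}
invokes the false bound, and we do not recover it. It would need a new argument,
since ordering two upper bounds does not order the risks.

\appendix
\section{Sharpness of the Corrected Bounds}\label{app:sharp}

This appendix shows that neither $\Phi$ nor $\gamma$ can be improved. It borrows two
standard ideas: Cram\'er's exponential tilting (see \cite{dz}), and the use of many
models with independent errors to show that an Occam bound is tight
\cite{langford,gl,zhu}.

\begin{lemma}[Lower Tail via Tilting]\label{lem:tilt}
Fix $c\in(0,1)$ and $\eta>0$. Put $\mu=\Phi(c)$, $r=\mu e^{c-1}$ and $h=c-r$. Then
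$h\ge0$, and for all large $N$ the mean $\bar Z$ of $N$ independent
$\mathrm{Bernoulli}(\mu)$ variables satisfies
\[
\Pr(\bar Z\le r+\eta)\ge\tfrac12e^{-N(h+\eta)}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the $\mathrm{Bernoulli}(\mu)$ law. Since $\E_Pe^{-Z}=1-a\mu=e^{-c}$, the
formula $Q(z)=e^{c-z}P(z)$ defines a probability law on $\{0,1\}$. Its mean is $r$,
and $h=\mathrm{KL}(Q\|P)\ge0$. By the law of large numbers, the event
$|\bar Z-r|\le\eta$ has $Q^N$-probability at least $1/2$ for large $N$. On this
event, $P^N/Q^N=e^{N(\bar Z-c)}\ge e^{-N(h+\eta)}$.
\end{proof}

\begin{theorem}[Optimality of $\Phi$ and $\gamma$]\label{thm:sharp}\;
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $\delta\in(0,1)$ and a nondecreasing $\Psi:[0,\infty)\to\mathbb R$.
Suppose that for every $N$, finite class, prior, distribution and loss in $[0,1]$,
with probability at least $1-\delta$,
\[
R(\theta)\le\Psi\bigl(\hat C(\theta)+\ln(2/\delta)/N\bigr)
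\quad\text{for all }\theta.
\]
Then $\Psi\ge\Phi$ on $(0,1]$. In particular, $\Psi(s)=As$ requires
$A\ge\Phi'(0)=e/(e-1)$, and $\Psi(s)=s+A$ requires $A\ge\gamma$.
\item Suppose a prior has $L(\theta_*)<\gamma$ for some $\theta_*$. Then there are a
loss in $[0,1]$, a distribution, $N$ and $\delta$ for which \eqref{S2}, with
$F=\tilde C$ and $\theta^{(0)}=\theta_*$, fails with probability greater than
$\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}\;
\begin{enumerate}[label=(\roman*)]
\item \textbf{Many independent models.}
For (a), suppose $\Psi(s)<\Phi(s)$ for some $s\in(0,1]$. Choose $c\in(0,s)$ with
$\Phi(c)>\Psi(s)$, put $\eta=(s-c)/4$, and take $\mu,r,h$ from
Lemma~\ref{lem:tilt}. Use the uniform prior on $M=\lceil e^{N(h+2\eta)}\rceil$
models. Let $x\in\{0,1\}^M$ have independent $\mathrm{Bernoulli}(\mu)$ coordinates,
and let $\ell(\theta;x)=x_\theta$.

For large $N$, the probability that no model has $\hat R\le r+\eta$ is at most
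\[
\bigl(1-\tfrac12e^{-N(h+\eta)}\bigr)^M\le\exp\bigl(-\tfrac12e^{N\eta}\bigr)
\longrightarrow0.
\]
Since $M\le2e^{N(h+2\eta)}$, a model with $\hat R\le r+\eta$ satisfies, for large
$N$,
\[
\hat C(\theta)+\frac{\ln(2/\delta)}N\le c+3\eta+\frac{\ln(4/\delta)}N\le s.
\]
Its risk is $\mu>\Psi(s)$. So the assumed bound fails with probability tending to
one, a contradiction.

\item \textbf{One model with a very short code.}
For (b), fix $0<\eta<(\gamma-L(\theta_*))/3$ and apply Lemma~\ref{lem:tilt} with
$c=c_*$, so that $\mu=c_*+\gamma$. Let $x\sim\mathrm{Bernoulli}(\mu)$, let
$\ell(\theta;x)=x$ for all $\theta$, and put $\delta=e^{-N(h+2\eta)}$. For large
$N$, with probability at least $\frac12e^{N\eta}\delta>\delta$,
\[
\tilde C(\theta_*)+\frac{\ln(1/\delta)}N
\le(r+\eta)+L(\theta_*)+(h+2\eta)<c_*+\gamma=R(\PC).\qedhere
\]
\end{enumerate}
\end{proof}

In both constructions $\E e^{-\ell(\theta;x)}=e^{-c}$ for every $\theta$. Hence
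$e^{-\ell(\theta;\cdot)}$ is a probability density with respect to the common
measure $e^c\mathcal D$, and both losses are negative log-likelihoods.

\end{document}
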